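# The Price of Consensus

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consensus optimization stabilizes adversarial training by penalizing the squared norm of the gradient vector field with a weight $\gamma$. We ask whether a large weight can do harm in a game that has no bad stationary points. We find that it lowers the exponent of convergence. On $\ell$-smooth concave-convex games, in the limit of small step sizes, the worst-case squared gradient norm at time $T$ decays like $T^{-1/(1+\Theta(\gamma\ell))}$. In the nearly bilinear limit the exponent is exactly $2/(1+\sqrt{1+\gamma^2\ell^2})$, although it equals $1$ for bilinear games. The best constant weight gives the rate $\Theta(\log T/T)$, and a linear warm-up of the weight removes the logarithm.

## 1 Introduction

Training a Generative Adversarial Network (GAN) [8] amounts to searching for a Nash-equilibrium of a smooth game. Following the gradient vector field $v$ of the game often fails, because $v$ rotates around the equilibrium. Mescheder, Nowozin and Geiger [15] therefore proposed *consensus optimization*, which follows $v-\gamma\nabla L$ with $L=\frac12\|v\|^2$.

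Their local analysis favors a large $\gamma$, which makes the imaginary parts of the eigenvalues of the Jacobian small relative to the real parts. They also view the method as an approximation of the implicit Euler method, which tolerates large steps. The known drawback of a large $\gamma$, apart from the smaller step size it requires, is that it can stabilize the wrong stationary points [4, 15].

In this work we remove both drawbacks and ask whether consensus still has a price. We consider concave-convex games, in which every stationary point is a global Nash-equilibrium, and we let the step size tend to zero. It turns out that the penalty can push the players far away from the equilibrium while it decreases $L$. This effect accumulates over time scales and changes the exponent of convergence.

We make three contributions:

- We prove a dimension-free global rate for every $\gamma>0$ that depends on the game only through its smoothness constant and the initial distance. We also prove a lower bound of the same form.
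- We determine the exponent exactly in the nearly bilinear limit, where all eigenvalues lie close to the imaginary axis. This is the regime the method was designed for.
- We show that no constant $\gamma$ attains a uniform rate $O(1/T)$, even if it is tuned to the horizon $T$, and we design a schedule that does.

All proofs are collected in the supplementary material.

## 2 Background

We first fix the class of games and then define the worst-case error of consensus optimization on it.

### 2.1 Concave-Convex Games

Let $f(\phi,\theta)$ be a $C^3$ function that the first player maximizes over $\phi$ and the second minimizes over $\theta$, without constraints. With $x=(\phi,\theta)$, put
$$v(x)=\begin{pmatrix}\nabla_\phi f\\-\nabla_\theta f\end{pmatrix},\qquad S(x)=-\tfrac12\big(v'(x)+v'(x)^{\mathsf T}\big)=\begin{pmatrix}-\nabla^2_\phi f&0\\0&\nabla^2_\theta f\end{pmatrix}.$$
For $\ell>0$ and $0\le\sigma\le\ell$, let $\mathcal G(\ell,\sigma)$ consist of all such games, in any finite dimension, that have a Nash-equilibrium and satisfy
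$$\|v'(x)\|\le\ell,\qquad 0\preceq S(x)\preceq\sigma I\qquad\text{for all }x.$$
Thus $\mathcal G(\ell,\ell)$ is the usual class of $\ell$-smooth concave-convex games, and $\mathcal G(\ell,0)$ consists of the bilinear ones. For small $\sigma>0$ we call the games *nearly bilinear*. The Nash-equilibria $\bar x$ are exactly the zeros of $v$, and
$$\langle v(x),x-\bar x\rangle\le0.\tag{1}$$

### 2.2 Consensus Optimization

Consensus optimization with step size $h$ is the iteration
$$x_{k+1}=x_k+h\,w(x_k),\qquad w=v-\gamma\nabla L=v-\gamma\,v'^{\mathsf T}v.\tag{2}$$
No single step size works for the whole class.

**Lemma 1.** *For all $h,\gamma>0$ and $0<\sigma\le\ell$, there is a game in $\mathcal G(\ell,\sigma)$ on $\mathbb R^2$ and a starting point from which (2) diverges to infinity.*

We therefore allow $h$ to be as small as the game requires and study the *consensus flow*
$$\dot x=v(x)-\gamma\,v'(x)^{\mathsf T}v(x).\tag{3}$$
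For a fixed game, the iterates (2) converge to (3) on bounded time intervals as $h\to0$. So each bound below also holds for (2), up to a factor $2$, once $h$ is small enough for the given game, starting point and horizon.

Write $R=\|x(0)-\bar x\|$. The worst-case error is
$$W_\sigma(\gamma,T)=\sup\frac{\|v(x(T))\|^2}{\ell^2R^2},$$
where the supremum runs over games in $\mathcal G(\ell,\sigma)$, their equilibria $\bar x$ and starting points $x(0)\ne\bar x$. We abbreviate $W=W_\ell$.

Two standard examples suggest that $W$ should decay like $1/T$. In a bilinear game, a mode of frequency $\omega$ is damped at rate $\gamma\omega^2$. Hence, for $2\gamma\ell^2T\ge1$,
$$W_0(\gamma,T)=\max_{0\le\omega\le\ell}\frac{\omega^2}{\ell^2}e^{-2\gamma\omega^2T}=\frac1{2e\gamma\ell^2T}.\tag{4}$$
The second example is the flow $\dot x=(I-\gamma v')^{-1}v$, a continuous counterpart of the implicit Euler method [2]. Along it, $\|x-\bar x-\gamma v\|^2+2\gamma t\|v\|^2$ is nonincreasing. This gives the rate $O(1/T)$ on all of $\mathcal G(\ell,\ell)$ for every $\gamma>0$.

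## 3 Convergence Theory

We now show that the consensus flow has a smaller exponent than these examples for every $\gamma>0$.

### 3.1 Upper Bound

Our main tool is a differential inequality for the distance to the equilibrium, measured from a shifted point. We let $\gamma$ depend on time, which will be useful in Section 4.

**Lemma 2.** *Let $x(t)$ solve (3) for a game in $\mathcal G(\ell,\sigma)$ with a continuous weight $\gamma(t)>0$. Let $\alpha(t)\ge0$ be continuously differentiable with $\dot\alpha\le1$, and put*
$$E=\|v\|^2,\qquad D=v^{\mathsf T}Sv+\gamma\|v'^{\mathsf T}v\|^2,\qquad Y=\|x-\bar x-\alpha v\|^2.$$
*Then $\|x-\bar x\|^2\le Y$, $\dot E=-2D$, and*
$$\dot Y\le-2\alpha(1-\dot\alpha)E+2\sqrt{BYD},\qquad B=\frac{(\alpha-\gamma)^2}{\gamma}+2\alpha(\alpha+\gamma)\sigma+\alpha^2\gamma\ell^2.$$

The square root allows the distance to grow whenever $E$ decreases. Optimizing the shift $\alpha$ limits this growth.

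**Proposition 3.** *Let $\gamma>0$ be constant and*
$$p(\sigma)=\frac{2}{1+\gamma\sigma+\sqrt{1+2\gamma\sigma+\gamma^2\ell^2}}.$$
*For every game in $\mathcal G(\ell,\sigma)$, the flow (3) exists for all $t\ge0$ and satisfies*
$$\|v(x(t))\|^2\le5\ell^2R^2(1+\gamma\ell^2t)^{-p(\sigma)},\qquad\|x(t)-\bar x\|^2\le6R^2(1+\gamma\ell^2t)^{1-p(\sigma)}.$$

In particular, $p(\ell)=1/(1+\gamma\ell)$.

### 3.2 Lower Bounds

The values of $v$ along a curve determine the Jacobian only in the direction of that curve. The term $v'^{\mathsf T}v$ also depends on the other directions. The next lemma lets us prescribe them freely.

Call a real square matrix $A$ *admissible* if $\|A\|<\ell$ and $-\sigma I\prec\frac12(A+A^{\mathsf T})\prec0$.

**Lemma 4.** *Let $A\in\mathbb R^{m\times m}$ be admissible. Let $\xi(t)\in\mathbb R^m\setminus\{0\}$ and $N(t)\in\mathbb R^{m\times m}$ be smooth on an open interval containing $[0,T]$. Assume that $A+N(t)$ is admissible and that*
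$$N\dot\xi=0,\qquad\dot\xi=A\xi-\gamma(A+N)^{\mathsf T}A\xi.\tag{5}$$
*Then there is a $C^\infty$ game in $\mathcal G(\ell,\sigma)$ on $\mathbb R^m\times\mathbb R^m$ for which $x=(\xi,\xi)$ solves (3) on $[0,T]$, with $v(x)=(A\xi,A\xi)$. The game is quadratic outside a compact set, and $0$ is its only Nash-equilibrium.*

A skew-symmetric $N$ can turn $\nabla L$ by an angle of almost $\arctan(\gamma\ell)$. We use this to transfer part of the gradient from fast modes to slow ones. In a slow mode, the same gradient corresponds to a larger distance from the equilibrium.

**Proposition 5.** *Let $\varepsilon\in(0,1)$ and $\kappa_0>0$. There is $c>0$, depending only on $\varepsilon$ and $\kappa_0$, with the following property. Let $\gamma\ell\ge\kappa_0$, $0<\sigma\le\ell$, $T>0$ and*
$$p=\frac2{1+\sqrt{1+(1-\varepsilon)^2\gamma^2\ell^2}}.$$
*Then some game in $\mathcal G(\ell,\sigma)$, with a unique Nash-equilibrium and dimension at most $c^{-1}\log(2+\gamma\ell^2T)$, has a trajectory with $R>0$ and*
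$$\|v(x(T))\|^2\ge c\,\ell^2R^2(1+\gamma\ell^2T)^{-p},\qquad\|x(T)-\bar x\|^2\ge c\,R^2(1+p\gamma\ell^2T)^{1-p}.$$

For small $\gamma\ell$, this lowers the exponent only by an amount of order $\gamma^2\ell^2$. If $N$ may have a symmetric part, the loss is of first order.

**Proposition 6.** *If $\gamma\ell\le1$, then $W(\gamma,T)\ge\frac1{44}(1+\gamma\ell^2T)^{-1+\gamma\ell/2048}$ for all $T>0$.*

### 3.3 The Exponent

Combining these bounds gives our two main results.

**Theorem 7.** *There is a universal constant $c>0$ such that, for all $\gamma,\ell,T>0$,*
$$c\,(1+\gamma\ell^2T)^{-\frac1{1+c\gamma\ell}}\;\le\;W(\gamma,T)\;\le\;5\,(1+\gamma\ell^2T)^{-\frac1{1+\gamma\ell}}.$$

Consequently, for large $\gamma\ell$, the time needed to guarantee a fixed small error grows exponentially in $\gamma\ell$.

**Theorem 8.** *For all $\gamma>0$ and $0<\sigma\le\ell$,*
$$p(\sigma)\le\liminf_{T\to\infty}\frac{-\log W_\sigma(\gamma,T)}{\log T}\le\limsup_{T\to\infty}\frac{-\log W_\sigma(\gamma,T)}{\log T}\le p(0).$$
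*Hence, as $\sigma\downarrow0$, both limits converge to*
$$p(0)=\frac2{1+\sqrt{1+\gamma^2\ell^2}}.$$

By (4), the exponent at $\sigma=0$ is $1$, so it jumps as soon as the players have any curvature of their own. It drops to at most $0.83$ for $\gamma\ell=1$ and to at most $0.19$ for $\gamma\ell=10$.

One can try to avoid the loss by decreasing $\gamma$ with the horizon, but this also weakens the damping.

**Corollary 9.** *For $\ell T\ge3$, the quantity $\inf_{\gamma>0}W(\gamma,T)$ lies between two universal positive multiples of $\log(\ell T)/(\ell T)$. This order is attained by $\gamma=1/(\ell\log(\ell T))$.*

## 4 Consensus Warm-Up

We now remove the logarithm in Corollary 9 by letting the weight vary.

### 4.1 Derivation

Let $G(t)=\int_0^t\gamma$ be the accumulated damping, and take $\alpha=\gamma$ in Lemma 2. For a small, slowly varying weight, the logarithmic growth rate of $Y+GE$ is then at most a constant times $\ell\gamma^2/G$. If $\gamma$ is constant, this equals $\gamma\ell/t$, which integrates to a logarithm. If $\gamma$ is proportional to $t$, it is constant. This suggests the schedule
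$$\gamma(t)=\frac{t}{5\ell T},\qquad0\le t\le T.\tag{6}$$

### 4.2 Convergence

**Proposition 10.** *Let $\ell T\ge1$. For every game in $\mathcal G(\ell,\ell)$, the flow (3) with the schedule (6) satisfies*
$$\|v(x(T))\|^2\le\frac{28\,\ell R^2}{T},\qquad\max_{0\le t\le T}\|x(t)-\bar x\|^2\le eR^2.$$

Thus an increasing weight has a strictly better worst-case order than every constant weight. The rate $1/T$ is optimal among schedules with $\gamma=O(1/\ell)$, by (4) with $G(T)$ in place of $\gamma T$.

## 5 Discussion

Our upper bounds do not use the zero-sum structure. They hold for every game with a stationary point whose Jacobian satisfies the bounds of Section 2.1.

A bound on third derivatives does not by itself change $W$. Our hard games have bounded third derivatives, and the dilation $f\mapsto s^2f(\cdot/s)$ divides them by $s$ without changing the normalized error. Our results allow an $O(1/T)$ bound whose constant depends on the product of $R$ and the Lipschitz constant of $v'$. They show that this dependence cannot be dropped.

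The lower bounds are worst-case statements. The hard game depends on $T$ and differs from a quadratic game only in a thin tube around one trajectory. We do not claim that typical GANs behave in this way, and we do not quantify the step size at which (2) follows the flow. For the full class $\mathcal G(\ell,\ell)$, Theorem 7 determines the exponent only up to the constant in front of $\gamma\ell$. Its exact value remains open.

## 6 Related Work

Mescheder et al. [15] analyzed local convergence and named global convergence as a direction for further study. Liang and Stokes [13] treated bilinear games. Abernethy et al. [1] and Azizian et al. [3] proved global linear rates when $L$ is smooth and either satisfies a Polyak–Łojasiewicz inequality or comes from a uniformly nonsingular Jacobian. Loizou et al. [14] analyzed the stochastic method for quasi-strongly convex $L$. Proposition 3 needs no such nondegeneracy.

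Closest to our question is the work of Shugart and Altschuler [16]. They show that a gradient method with occasional negative steps approximates consensus optimization by finite differences. On all smooth concave-convex games, its best iterate attains the rate of the extragradient method. They suggest that analogous results may hold for consensus optimization itself. By Corollary 9, the exact method with a constant weight does not attain that rate.

For the extragradient method, the $O(1/k)$ last-iterate bound on $\|v\|^2$ was first proved with a Lipschitz Jacobian [7], and this assumption was later removed [9]. Our results show that the corresponding removal is impossible here.

Several of our tools have precedents. Lyapunov functions built from shifted points such as $x-\alpha v$ are familiar from Newton-like and high-resolution flows [2, 6]. Designing a trajectory first and interpolating afterwards is the approach of performance estimation [17]. The cutoff behind Lemma 4 is a special case of Gromov's local flexibility lemma [10], proved in general by Bär and Hanke [5]. That a small symmetric part of the Jacobian permits a large change of rotation over many scales goes back to John [12]. Our first hard trajectory resembles gradient descent with relative errors [18], and quadratics with many spectral scales also appear in lower bounds for path length [11].

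## 7 Conclusion

Consensus has a price even in games without bad stationary points. With a constant weight, the consensus flow always drives the gradient to zero, but its worst-case exponent deteriorates with $\gamma\ell$. We computed this exponent in the nearly bilinear limit and showed that a linear warm-up restores the rate $O(1/T)$.

---

# The Price of Consensus: Supplementary Material

## Proofs

For constant $\gamma$, multiplying $f$ by $\gamma$ and dividing time by $\gamma$ turns $(\gamma,\ell,\sigma,T)$ into $(1,\gamma\ell,\gamma\sigma,T/\gamma)$. This preserves $\gamma\ell$, $\gamma\sigma$, $\gamma\ell^2T$ and $\|v\|/\ell$. We therefore assume $\gamma=1$ in the proofs of Propositions 3, 5 and 6.

### Upper bounds

**Proof of Lemma 2.** Write $A=v'(x)$, $u=A^{\mathsf T}v$ and $y=x-\bar x-\alpha v$. Since $\dot v=A(v-\gamma u)$, we have
$$\dot E=2v^{\mathsf T}Av-2\gamma\|u\|^2=-2D.$$
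By (1), $\|x-\bar x\|^2\le Y$ and $\langle y,v\rangle\le-\alpha E$. Using $Av=-2Sv-u$, we get
$$\dot y=(1-\dot\alpha)v+z,\qquad z=2\alpha Sv+Pu,\qquad P=(\alpha-\gamma)I+\alpha\gamma A.$$
The vector $(S^{1/2}v,\gamma^{1/2}u)$ has squared norm $D$, and $z$ is its image under the block matrix $(2\alpha S^{1/2}\;\;\gamma^{-1/2}P)$. This block matrix times its transpose is
$$4\alpha^2S+\gamma^{-1}PP^{\mathsf T}=\frac{(\alpha-\gamma)^2}{\gamma}I+2\alpha(\alpha+\gamma)S+\alpha^2\gamma AA^{\mathsf T}\preceq BI.$$
Hence $\|z\|^2\le BD$, and the claim follows from $\dot Y=2\langle y,\dot y\rangle$. ∎

**Proof of Proposition 3.** Since $E$ is nonincreasing and $\|\dot x\|\le(1+\ell)\|v\|$, the flow exists for all $t\ge0$.

Put $a=\sqrt{1+2\sigma+\ell^2}$, $\alpha=1/a$ and $p=p(\sigma)$. Then
$$B+4\alpha=1+2\alpha(1+\sigma)+\alpha^2a^2=2\alpha(a+1+\sigma)=4\alpha/p.$$
Let $\mu=2\alpha/p=1+(1+\sigma)/a$, so that $B=2\mu(1-p)$. Since $\sigma\le\ell$, we have $1\le\mu\le2$. With $s=t+\ell^{-2}$,
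$$2\sqrt{BYD}\le\frac{1-p}{s}Y+2\mu sD.$$
By Lemma 2, the function $V=s^{p-1}(Y+\mu sE)$ therefore satisfies
$$\dot V=s^{p-1}\Big(\dot Y-\frac{1-p}sY+2\alpha E-2\mu sD\Big)\le0.$$
Initially $E\le\ell^2R^2$ and $Y\le(1+\alpha\ell)^2R^2\le4R^2$. Hence
$$Y+\mu sE\le(4+\mu)R^2(1+\ell^2t)^{1-p},$$
which gives both estimates. ∎

**Proof of Proposition 10.** Apply Lemma 2 on $(0,T]$ with $\alpha=\gamma$. We have $\dot\gamma\le\frac15$, $G=\gamma t/2$ and $B=4\gamma^2\ell+\gamma^3\ell^2\le5\gamma^2\ell$. For $V=Y+GE$,
$$\dot V\le-\gamma(1-2\dot\gamma)E+2\sqrt{BYD}-2GD\le\frac{B}{2G}Y\le\frac{5\gamma\ell}{t}V=\frac VT.$$
As $V$ is continuous at $0$ with $V(0)=R^2$, we get $V\le eR^2$ on $[0,T]$. Finally, $G(T)=T/(10\ell)$ and $10e<28$. ∎

### Prescribing the Jacobian

We include a proof of the case of the local flexibility lemma [5, 10] that we need.

**Lemma 11.** *Let $\mathcal K$ be an open convex set of symmetric matrices and $H\in\mathcal K$. On an open interval containing $[0,T]$, let $X$ be a smooth injective curve with $\dot X\ne0$, and let $Q$ be a smooth family of symmetric matrices with $Q\dot X=0$ and $H+Q\in\mathcal K$. Then there is $\psi\in C_c^\infty$, supported in any given neighborhood of $X([0,T])$, such that $H+\nabla^2\psi\in\mathcal K$ everywhere and*
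$$\nabla\psi(X(t))=0,\qquad\nabla^2\psi(X(t))=Q(t)\qquad(0\le t\le T).$$
*The same holds for a single point $X$ and a single matrix $Q$ with $H+Q\in\mathcal K$.*

*Proof.* Multiply $Q$ by a cutoff with values in $[0,1]$ that equals $1$ on $[0,T]$ and is supported in a slightly larger interval. By convexity, the hypotheses persist.

In a tubular neighborhood of the curve, write $x=X(t)+n$ with $n\perp\dot X(t)$, where $t$ and $n$ are smooth functions of $x$. Put $r=\|n\|$ and $\psi_0=\frac12n^{\mathsf T}Q(t)n$. On the curve, the Jacobian of $n$ is the orthogonal projection $\Pi$ onto $\dot X^\perp$, and $\Pi Q\Pi=Q$. Hence, uniformly,
$$\psi_0=O(r^2),\qquad\nabla\psi_0=O(r),\qquad\nabla^2\psi_0=Q(t)+O(r).$$

Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,-2]$ and $0$ on $[-1,\infty)$. The function $\chi_\delta=\chi(\delta\log r)$ equals $1$ near the curve and vanishes for $r\ge e^{-1/\delta}$. Moreover, $\nabla\chi_\delta=O(\delta/r)$ and $\nabla^2\chi_\delta=O(\delta/r^2)$. For small $\delta$, the function $\psi=\chi_\delta\psi_0$ thus extends smoothly by zero, and
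$$\nabla^2\psi=\chi_\delta Q(t)+O(\delta+e^{-1/\delta}).$$
The matrices $H+sQ(t)$ with $0\le s\le1$ form a compact subset of $\mathcal K$, so a small $\delta$ suffices. For a single point, use $n=x-X$. ∎

From now on, $\mathcal K$ is the set of symmetric $2m\times2m$ matrices of norm less than $\ell$ whose first diagonal block has spectrum in $(-\sigma,0)$ and whose second has spectrum in $(0,\sigma)$. This set is open and convex.

**Proof of Lemma 4.** For a matrix $M$ with symmetric part $M_s$ and skew-symmetric part $M_a$, define
$$H(M)=\begin{pmatrix}M_s&M_a\\-M_a&-M_s\end{pmatrix}.$$
This matrix is symmetric. Wherever a game has Hessian $H(M)$, its Jacobian is $v'=\begin{pmatrix}M_s&M_a\\M_a&M_s\end{pmatrix}$. The Jacobian acts as $M$ on vectors $(y,y)$ and as $M^{\mathsf T}$ on vectors $(y,-y)$. Hence $\|H(M)\|=\|M\|$, and $H(M)\in\mathcal K$ if $M$ is admissible. Also, $v'^{\mathsf T}$ acts as $M^{\mathsf T}$ on vectors $(y,y)$.

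Put $g=A\xi\neq0$ and $M=A+N$. By (5), $\dot g=M\dot\xi$, and so
$$\tfrac12\tfrac{d}{dt}\|g\|^2=g^{\mathsf T}Mg-\gamma\|M^{\mathsf T}g\|^2<0.\tag{7}$$
Thus $X=(\xi,\xi)$ is injective and $\dot X\ne0$. Moreover, $H(N)\dot X=(N\dot\xi,-N\dot\xi)=0$.

Apply Lemma 11 to $H=H(A)$ and $Q=H(N)$, with the support of $\psi$ avoiding the origin, and set $f=\frac12x^{\mathsf T}H(A)x+\psi$. Then $f\in\mathcal G(\ell,\sigma)$. The origin is an equilibrium, and it is the only one because $S\succ0$ everywhere. Along $X$, the field is $(g,g)$ and the Hessian is $H(M)$. So (5) says that $X$ solves (3). ∎

**Proof of Lemma 1.** Let $\omega=\ell/2$ and $f_0=-\omega\phi\theta-\frac\eta2\phi^2+\frac\eta2\theta^2$. With $x=\phi+i\theta$, its field is $(i\omega-\eta)x$. For small $\eta>0$, its Hessian lies in $\mathcal K$ and the points
$$x_k=\big(1+h(1+\gamma\eta)(i\omega-\eta)\big)^k$$
tend to infinity. Apply Lemma 11 in small disjoint balls around these points, avoiding the origin, to change the Hessian at each $x_k$ to $\operatorname{diag}(-\eta,\eta)$. Then $v(x_k)$ is unchanged and $v'(x_k)=-\eta I$. Hence $w(x_k)=(1+\gamma\eta)v(x_k)$, and the $x_k$ are iterates of (2). ∎

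### Lower bounds

In both constructions we identify $\mathbb R^m$ with $\mathbb C^{n+1}$, keeping the real inner product and the real transpose. We write $v=A\xi$ and
$$z=\dot\xi-(v-A^{\mathsf T}v).$$
Condition (5) then reads
$$N\dot\xi=0,\qquad N^{\mathsf T}v=-z.\tag{8}$$
Passing from $\xi$ to $(\xi,\xi)$ doubles all squared norms, so it suffices to prove the estimates for $\xi$. The identities and strict inequalities needed in Lemma 4 will persist on a slightly larger time interval.

**Proof of Proposition 5.** Put $q=1-p$. Then $q_0\le q<1$ for some $q_0(\varepsilon,\kappa_0)>0$. All implied constants depend only on $\varepsilon$ and $\kappa_0$.

*Step 1: the spectrum.* Given positive numbers $\lambda_j$ and $\pi_j$ for $0\le j\le n$, define
$$M_k(\tau)=\sum_j\pi_j\lambda_j^ke^{-2\lambda_j\tau},\qquad\mu_k(\tau)=\frac{(2\tau)^{q+k}}{\Gamma(q)}M_k(\tau)\qquad(k=0,1,2).$$
Define further functions of $\tau$ by
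$$\beta=\frac{M_2}{M_1}-\frac p{2\tau},\qquad U=(2\tau\beta)^2\mu_0-2(2\tau\beta)\mu_1+\mu_2,\qquad\nu=\frac{p\mu_1}U,\qquad\cos\vartheta=\frac{p\mu_1}{\sqrt{\mu_2U}}.$$
Note that $2\tau\beta=\mu_2/\mu_1-p$. At the Gamma moments $(\mu_0,\mu_1,\mu_2)=(1,q,q(q+1))$ we would have $2\tau\beta=2q$, $U=q(q+1)$ and
$$\nu=\cos\vartheta=\frac p{1+q}=\frac1{\sqrt{1+(1-\varepsilon)^2\ell^2}}.$$

Both $\nu/p$ and $(\cos\vartheta)/p$ are continuous in $(q,\mu_0,\mu_1,\mu_2)$ near the compact set of Gamma moments with $q_0\le q\le1$. Also, the ratio of $1+(1-\varepsilon/2)^2\ell^2$ to $1+(1-\varepsilon)^2\ell^2$ is bounded away from $1$ for $\ell\ge\kappa_0$. Hence there is $\delta=\delta(\varepsilon,\kappa_0)\le q_0/2$ such that, whenever each $\mu_k$ is within $\delta$ of its Gamma value,
$$p/4\le\nu\le2,\qquad\tan\vartheta\le(1-\varepsilon/2)\ell,\qquad M_0/M_1\asymp\tau.\tag{9}$$

Now take $\lambda_0=(\varepsilon\ell/8)^2$, $\lambda_j=\lambda_0e^{-j\Delta}$ and $\pi_j=\Delta\lambda_j^q$. Then
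$$\Gamma(q)\mu_k=\Delta\sum_jF_k\big(\log(2\tau\lambda_j)\big),\qquad F_k(s)=\exp\big((q+k)s-e^s\big).$$
This is a truncated Riemann sum with mesh $\Delta$ for $\int F_k=\Gamma(q+k)$. The function $F_k$ is unimodal and bounded by $2$, so the discretization error is $O(\Delta)$. Its tails are uniformly integrable for $q\in[q_0,1]$. We can therefore fix $\Delta$ and $Z\ge1$, depending only on $\varepsilon$ and $\kappa_0$, so that (9) holds whenever $\tau\lambda_0\ge Z$ and $\tau\lambda_n\le1/Z$.

Let $\tau_0=Z/\lambda_0\asymp\ell^{-2}$, and choose $n$ minimal with $(\tau_0+2T)\lambda_n\le1/Z$. Then $n=O(\log(2+\ell^2T))$, and (9) holds on $[\tau_0,\tau_0+2T]$.

*Step 2: the curve.* Let $\Lambda=\operatorname{diag}(\lambda_j)$, $K=i\Lambda^{1/2}$ and $A=K-\eta I$, with $\eta>0$ chosen in Step 3. Solve $\dot\tau=\nu(\tau)$ with $\tau(0)=\tau_0$. By (9),
$$\tau_0+pt/4\le\tau(t)\le\tau_0+2t\qquad(0\le t\le T).\tag{10}$$
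Define $\xi$ by the linear equation
$$\dot\xi=(1+\eta)v+b,\qquad b=\nu(\beta I-\Lambda)K^{-1}v,$$
with an initial value such that $|v_j(0)|^2=\pi_j\lambda_je^{-2\lambda_j\tau_0}$. From $\dot v=A\dot\xi$ we obtain
$$\tfrac d{dt}\log|v_j|^2=2\nu(\beta-\lambda_j)-2\eta(1+\eta).$$
Hence $|v_j|^2=C(t)\pi_j\lambda_je^{-2\lambda_j\tau}$, where $\dot C/C=2\nu\beta-2\eta(1+\eta)$. Since $\|v\|^2=CM_1$ and $M_1'=-2M_2$, the definition of $\beta$ gives
$$\|v(t)\|^2=\|v(0)\|^2(\tau_0/\tau)^p\,e^{-2\eta(1+\eta)t}.\tag{11}$$
Using $Kv=-\Lambda K^{-1}v$, we also have
$$\|Kv\|^2=CM_2,\qquad\langle Kv,b\rangle=\nu C\frac{pM_1}{2\tau},\qquad\|b\|^2=\nu^2C(\beta^2M_0-2\beta M_1+M_2).$$
By the definitions of $\nu$ and $\vartheta$, these say that
$$\langle Kv,b\rangle=\|b\|^2>0,\qquad\|b\|=\|Kv\|\cos\vartheta.\tag{12}$$

*Step 3: the Jacobian.* Here $z=b-Kv$. By (12), $z\perp b$, $\|z\|=\|b\|\tan\vartheta$ and $\|z\|\le\|Kv\|$. The matrices $K$ and $(\beta I-\Lambda)K^{-1}$ are skew-symmetric, so $b$ and $z$ are orthogonal to $v$. It follows that $z\perp\dot\xi$.

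Let $v_\perp$ be the component of $v$ orthogonal to $\dot\xi$. Then $z\perp v_\perp$ and $\|v_\perp\|=\|v\|\|b\|/\|\dot\xi\|>0$. The skew-symmetric matrix
$$N=\frac{zv_\perp^{\mathsf T}-v_\perp z^{\mathsf T}}{\|v_\perp\|^2}$$
satisfies (8). Its norm is
$$\|N\|=\frac{\|z\|\,\|\dot\xi\|}{\|b\|\,\|v\|}\le(1+\eta)\tan\vartheta+\|K\|.$$
Since $\|K\|=\varepsilon\ell/8$, we get from (9)
$$\|A+N\|\le(1+\eta)(1-\varepsilon/2)\ell+\varepsilon\ell/4+\eta.$$
Choose $\eta<\sigma$ so small that the right side is less than $\ell$, that $\eta^2\le\lambda_n$, and that $2\eta(1+\eta)T\le1$. Both $A$ and $A+N$ have symmetric part $-\eta I$ and are admissible, so Lemma 4 applies.

*Step 4: the estimates.* By (9) and $\eta^2\le\lambda_n$,
$$\|\xi\|^2=\sum_j\frac{|v_j|^2}{\lambda_j+\eta^2}\asymp CM_0\asymp\tau\|v\|^2.$$
In particular, $\|v(0)\|^2\asymp\ell^2\|\xi(0)\|^2$. With (11), this gives
$$\|v(T)\|^2\asymp\ell^2\|\xi(0)\|^2\big(\tau(T)/\tau_0\big)^{-p},\qquad\|\xi(T)\|^2\asymp\|\xi(0)\|^2\big(\tau(T)/\tau_0\big)^{1-p}.$$
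Both claims now follow from (10). ∎

**Proof of Proposition 6.** Here $\sigma=\ell\le1$. Let $n\ge0$ be the largest integer with $2^n\le1+\ell^2T$, and put
$$k=\ell/4,\qquad q=k/1024,\qquad\lambda_j=2^{-j}\ell^2/16\quad(0\le j\le n).$$
Let $\pi_j=q(1-q)^j$ for $j<n$ and $\pi_n=(1-q)^n$, so that $\sum_{i\ge j}\pi_i=(1-q)^j$. Take
$$A=\operatorname{diag}\Big(-\lambda_j+i\sqrt{\lambda_j-\lambda_j^2}\Big),\qquad\Lambda=\operatorname{diag}(\lambda_j).$$
Then $A^{\mathsf T}A=AA^{\mathsf T}=-\frac12(A+A^{\mathsf T})=\Lambda$ and $\|A\|=\ell/4$, so $A$ is admissible.

*Step 1: the curve.* In this proof, let $M_r(\tau)=\sum_j\pi_j\lambda_j^re^{-4\lambda_j\tau}$ and $\beta=\sqrt{kM_2/M_0}$. Starting from $\xi_j=\sqrt{\pi_j}$ at $\tau=0$, solve
$$\frac{d\xi}{d\tau}=w_0+d,\qquad w_0=v-A^{\mathsf T}v=(A-\Lambda)\xi,\qquad d=\beta\xi.$$
Then $\|\xi(0)\|=1$ and $|\xi_j|^2=\rho^2\pi_je^{-4\lambda_j\tau}$, where $\rho=\exp\int_0^\tau\beta$. Put
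$$a=\|A^{\mathsf T}v\|=\|\Lambda^{1/2}v\|=\rho\sqrt{M_2}.$$
Then $\|d\|=\sqrt k\,a\le\|v\|/8\le\|w_0\|/8$, where the last step uses $\langle w_0,v\rangle\ge\|v\|^2$.

Introduce the time $t$ by $\tau(0)=0$ and
$$\dot\tau=\frac{\langle w_0,w_0+d\rangle}{\|w_0+d\|^2}\in[\tfrac12,2].$$
Now $\dot\xi$ is the orthogonal projection of $w_0$ onto the line spanned by $w_0+d$. Therefore $z=\dot\xi-w_0$ satisfies $z\perp\dot\xi$ and $\|z\|\le\|d\|$.

*Step 2: the Jacobian.* Let $\Pi$ be the orthogonal projection onto $\dot\xi^\perp$. Since $\Pi(w_0+d)=0$, we have $\Pi v=\Pi(A^{\mathsf T}v-d)$. The vector $u=z-k\Pi v$ is orthogonal to $\dot\xi$, and $k\le\frac14$ gives
$$\|u\|\le\sqrt k\,a+k(a+\sqrt k\,a)\le\tfrac74\sqrt k\,a.$$
The matrix
$$N=-k\Pi-a^{-2}\Lambda v\,u^{\mathsf T}$$
satisfies (8). For $y\ne0$, the Cauchy–Schwarz inequality yields
$$y^{\mathsf T}(A+N)y\le-\|\Lambda^{1/2}y\|^2-k\|\Pi y\|^2+\tfrac74\sqrt k\,\|\Lambda^{1/2}y\|\,\|\Pi y\|<0.$$
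Moreover, $\|N\|\le k+\frac74\sqrt{k\lambda_0}\le\ell/2$. Thus $A+N$ is admissible, and Lemma 4 applies.

*Step 3: the estimate.* Let $\tau_j=1/(4\lambda_j)$. For $j<n$ and $\tau\in[\tau_j,\tau_{j+1}]$,
$$M_2\ge e^{-2}q(1-q)^j\lambda_j^2,\qquad M_0\le(1-q)^j\Big(1+q\sum_{i\ge1}(1-q)^{-i}e^{-2^i}\Big)\le2(1-q)^j.$$
Hence $\beta\ge\lambda_j\sqrt{kq}/4$ on this interval, and its integral over the interval is at least $\sqrt{kq}/16=k/512$. So $\rho(\tau_n)^2\ge e^{nk/256}$, while $\pi_n\ge e^{-2qn}=e^{-nk/512}$. At $\tau=\tau_n$, the last mode alone gives
$$\|v\|^2\ge e^{-1}\lambda_ne^{nk/512}\ge\frac{\ell^2}{16e}\,2^{-n(1-\ell/2048)}\ge\frac{\ell^2}{44}(1+\ell^2T)^{-1+\ell/2048}.$$
Finally, $\tau(T)\le2T\le\tau_n$ by the choice of $n$, and $\|v\|$ decreases along the curve by (7). So the same lower bound holds at time $T$. ∎

### The exponent

**Proof of Theorem 7.** The upper bound is Proposition 3 with $\sigma=\ell$. Put $\kappa=\gamma\ell$. For $\kappa\le1$, the lower bound follows from Proposition 6 and $1-s\le1/(1+s)$. For $\kappa\ge1$, use Proposition 5 with $\varepsilon=\frac12$ and $\kappa_0=1$. Its exponent satisfies
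$$1/p=\tfrac12\big(1+\sqrt{1+\kappa^2/4}\big)\ge1+\kappa/20.\qquad∎$$

**Proof of Theorem 8.** The first inequality is Proposition 3. For the last one, apply Proposition 5 with $\kappa_0=\gamma\ell$, let $T\to\infty$, and then let $\varepsilon\to0$. The function $p(\sigma)$ is continuous at $0$. ∎

**Proof of Corollary 9.** Put $s=\ell T\ge3$ and $\kappa=\gamma\ell$, so that $\gamma\ell^2T=\kappa s$. For $\kappa=1/\log s$, Theorem 7 gives
$$W\le5(1+\kappa s)^{-1+\kappa}\le\frac{5(2s)^\kappa}{\kappa s}\le\frac{10e\log s}{s}.$$
For the lower bound, we may assume $c\le1$ in Theorem 7. There are three cases.

- If $\kappa\le1/\log s$, then $W\ge c/(1+\kappa s)\ge c\log s/(2s)$.
- If $1/\log s\le\kappa\le1$, then $\sqrt s\le1+\kappa s\le2\kappa s$ and $1/(1+c\kappa)\le1-c\kappa/2$. Hence $W\ge c\,s^{c\kappa/4}/(2\kappa s)\ge c^2\log s/(8s)$.
- If $\kappa\ge1$, then $W\ge c\,(2\kappa)^{-1/(1+c\kappa)}s^{-1/(1+c)}$. The middle factor is bounded below uniformly in $\kappa$, and $s^{-1/(1+c)}$ is at least a constant multiple of $\log s/s$. ∎
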